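\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ev}{\mathcal{E}}

\title{When Trust Recovers: Shared Verification and\\ the Price of an Undetectable Fake}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A check that is cheap for the buyer is also cheap for the forger. We study a signaling game in which a fraudulent seller can draw independent fakes and test them privately with the receiver's own noisy check before presenting one. Checks are conditionally i.i.d.\ with finitely many outcomes; the technology is otherwise arbitrary and may change with AI capability. As the cost of a check vanishes, one index, computed from the check's performance on untested fakes, decides whether trust recovers. The receiver's equilibrium loss vanishes if the index exceeds the seller's gain from trade, and it does not vanish if the index is lower. For a fixed detector whose miss rate after $n$ checks is of order $n^{-\alpha}$, with fabrication costs falling at least as fast as checking costs, trust recovers if and only if $\alpha\geq1$. In that setting, if $0<\alpha<1$ and receivers would trade with unchecked incumbents, entry by mobile fraudulent sellers is permanent. Fraud in the more trusted of two markets then has a positive floor, however honest its incumbents are.
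\end{abstract}

\section{Introduction}

Generative AI makes evidence cheaper to fake and cheaper to check. \citet{yinwen2026} show that these two forces can produce a trust valley within a market and trust arbitrage across markets. Both effects are temporary in their model, because a perfect check eventually costs almost nothing. An automated check, however, makes errors, and a forger can buy it too. He can generate many fakes, test them in private, and present the most convincing one. Every fall in the price of checking then lets both sides run more checks. This paper asks when cheap verification restores trust if the forger shares it.

We answer with an index of the technology, $\kappa^*$, which we call the \emph{price of an undetectable fake}. It comes from a one-person testing problem in which fakes arrive at random, so it can be computed without knowing how forgers behave. In our model fakes are drawn independently, repeated checks are conditionally i.i.d., and both sides may test sequentially. The receiver's loss vanishes with the cost of checking if a trade is worth less than $\kappa^*$ to the seller. It does not vanish if a trade is worth more. Perfect verification is a case with $\kappa^*=\infty$.

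For a fixed detector, the criterion becomes a condition on how fast repeated checks remove errors. When fabrication costs fall at least as fast as checking costs, the miss rate after $n$ checks must fall at about the rate $1/n$ or faster. A detector can therefore identify every fake in the limit, at a vanishing price per check, and still fail to restore trust. With a slower power law, trust arbitrage also persists, provided that receivers would trade with unchecked incumbents. Making the more trusted market's incumbents more honest cannot push its fraud below a fixed floor, because entrants replace the fraudulent sellers who leave.

The contribution is to derive the cost of evading verification from the verification technology, and to find the sharp threshold for recovery. \citet{quercioli2015}, \citet{perez2022} and \citet{yasodharan2019} take the cost of a better fake as a primitive. In \citet{felgenhauer2014} and \citet{ditillio2021}, a sender selects among privately generated observations; here the receiver can also retest the selected item, at the sender's price. \citet{han2026} and \citet{iyengar2026} model repeated AI checks by the kind of mixture used below, and Han derives polynomial miss rates. They study the reliability of verification procedures, whereas we study equilibrium against an optimizing forger. Two ideas are borrowed. \citet{anderson2002} argues, for software security, that easier testing can help attack and defense equally. Using a sequential test to search for a rare item, with early discarding, comes from \citet{malloy2012}, \citet{chandrasekaran2014} and \citet{jamieson2016}. We need a matching limit on all search strategies, for arbitrary mixtures and with the exact constant, and proving it is the main technical step.

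\section{Model}

Payoffs follow \citet{yinwen2026}. A seller is genuine with probability $\pi\in(0,1)$ and fraudulent otherwise, and only he knows which. Trade pays the seller $b>0$. It pays the receiver $u>0$ if the seller is genuine and $-d<0$ if he is fraudulent. There is no trade without evidence, and outside options are zero. A genuine seller presents genuine evidence at no cost.

A \emph{check} costs $k>0$ and returns an outcome in a finite set $X$. Checks of genuine evidence are i.i.d.\ with distribution $p_0\in\Delta(X)$. A fraudulent seller can produce a \emph{draft} at cost $f>0$. Each draft has an unobserved profile $\omega\in\Delta(X)$, drawn independently from a distribution $F$, and its checks are i.i.d.\ with distribution $\omega$. Write $P$ and $P_\omega$ for the corresponding laws of the outcome sequence. An untested draft has law
\[
Q=\int P_\omega\,F(d\omega).
\]

The fraudulent seller privately produces and checks drafts in any adaptive order, and he may return to earlier drafts. He then presents one draft or none. The receiver applies a \emph{test} to the presented evidence, using fresh checks. A test $(\sigma,A)$ consists of a possibly randomized stopping time $\sigma\geq0$, the number of checks, and an acceptance event $A$ determined at $\sigma$. A test that never stops does not accept. Each side pays for its own checks.

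AI capability $a\geq0$ is public and determines the technology $(X,p_0,F,f,k)$. We assume only that $k(a)$ is continuous and tends to zero as $a\to\infty$. Thus AI may improve both the fakes and the check. We call the detector \emph{fixed} if $(X,p_0,F)$ does not depend on $a$. Equilibrium means Bayes--Nash equilibrium, so statements about every equilibrium cover every perfect Bayesian equilibrium. The Appendix shows that an equilibrium exists.

Let $e$ be the probability that genuine evidence is not accepted and $q$ the probability that a fraudulent seller trades. Let $v$ and $t$ be the receiver's expected checking costs when the seller is genuine and fraudulent, respectively. Her \emph{loss} relative to full information is
\begin{equation}
\Lambda=\pi(ue+v)+(1-\pi)(dq+t). \label{eq:loss}
\end{equation}
We say that \emph{trust recovers} if the supremum of $\Lambda$ over equilibria tends to zero as $a\to\infty$. Successful fraud, lost genuine trade and the receiver's checking costs then all vanish.

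Suppose for a moment that the seller cannot check his drafts. If the detector is fixed and $F(\{p_0\})=0$, the law of large numbers gives a test of fixed length with arbitrarily small errors, and its cost tends to zero. Trust then always recovers. For such detectors, every failure below is caused by the seller's access to the check.

\section{Recovery and the price of an undetectable fake}

Consider an inspector who faces untested drafts and pays a penalty $w>0$ for each one she accepts. Add the costs of producing, checking and missing a draft, and divide by the rate at which her test clears genuine evidence. The least such cost is
\begin{equation}
D_a(w)=\inf_{(\sigma,A)}\frac{f+k\,\E_Q\sigma+w\,Q(A)}{P(A)}, \label{eq:D}
\end{equation}
where the infimum is over tests with $\sigma$ bounded and $P(A)>0$. The function $D_a$ is positive, nondecreasing and concave. Its slope measures the miss rate of the best test, so its level divided by its slope measures cost per miss:
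\[
\kappa_a(w)=\frac{w\,D_a(w)}{D_a(2w)-D_a(w)}\in(0,\infty].
\]
By concavity, $\kappa_a(w)$ is nondecreasing in $w$. The price of an undetectable fake is
\begin{equation}
\kappa^*=\lim_{w\downarrow0}\ \liminf_{a\to\infty}\ \kappa_a(w)\in[0,\infty]. \label{eq:kappa}
\end{equation}
It does not depend on $\pi$, $u$, $d$ or $b$.

\begin{proposition}[Recovery threshold]\label{prop:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] If $b<\kappa^*$, trust recovers, uniformly in $\pi$.
\item[(ii)] If $b>\kappa^*$, trust does not recover. There are $\Lambda_0>0$ and a sequence of states $a\to\infty$ at which every equilibrium satisfies
\[
\Lambda\geq\Lambda_0,\qquad \Pr(\text{genuine}\mid\text{evidence})\leq\frac{\pi d}{\pi d+\Lambda_0}.
\]
The bound on $\Lambda$ also holds if the receiver commits to a test and the seller best responds.
\end{enumerate}
\end{proposition}

Behind part (ii), the seller uses the inspector's best test as a filter and presents the first draft that survives. No cheap and accurate test can catch many survivors, since the inspector could otherwise improve by adding it to her own. Behind part (i), the receiver repeats one likelihood-ratio test between $P$ and $Q$. This test is designed for untested drafts, yet no adaptive search defeats it for appreciably less than $\kappa^*$ per success.

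The index can take any value. Suppose that one check exposes every draft except for a share $s(a)\leq1/2$, which behave exactly like genuine evidence. Then $D_a(w)=f+\min\{w,k+sw\}$ and $\kappa^*=\liminf_a (f+k)/s$. Perfect verification is the case $s=0$.

For a fixed detector, the criterion can be expressed through its error curve. Define the miss rate after $n$ checks as
\[
S(n)=\min\{Q(A):\ \sigma\leq n,\ P(A)\geq3/4\}.
\]
We write $S(n)\asymp n^{-\alpha}$ if $n^\alpha S(n)$ lies between two positive constants for all $n\geq1$.

\begin{proposition}[The $1/n$ law]\label{prop:fixed}
Suppose that the detector is fixed.
\begin{enumerate}
\item[(i)] If $f/k$ is constant, then $D_a(w)=k\,\ell(w/k)$ for a function $\ell$ independent of $a$, and $\kappa^*\in\{0,\infty\}$. Trust recovers if and only if $\ell(2n)/\ell(n)\to1$ as $n\to\infty$ through the reals.
\item[(ii)] If $S(n)=O(1/n)$, trust recovers for every path $f(a)$.
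\item[(iii)] If $f=O(k)$ and trust recovers, then $S(n)=O(n^{-\alpha})$ for every $\alpha<1$.
\item[(iv)] If $S(n)\asymp n^{-\alpha}$ with $0<\alpha<1$, trust recovers if and only if $f/k^\alpha\to\infty$.
\end{enumerate}
\end{proposition}

A rough count explains the exponent. The receiver can afford about $n=1/k$ checks, which one draft in $n^\alpha$ survives. Testing each draft in full would take $n^{1+\alpha}$ checks, far more than the seller can afford. If $\alpha<1$ and he discards poor drafts early, the average draft takes only about $n^{1-\alpha}$ checks. His whole search then takes about $n$ checks, as many as the receiver's test. The price of a check cancels from the contest.

Part (iv) says how fast verification must improve. If both costs decline exponentially, the rate for checking must be more than $1/\alpha$ times the rate for fabrication. A constant markup on the seller's checks does not change conditions (ii)--(iv), because dividing his payoff by the markup only rescales $b$ and $f$. Under the assumptions of (iv), any fixed positive charge on drafts restores trust.

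The conditions can be sensitive to false alarms. Let a check either flag an item or pass it, and let the flag rate of drafts be uniform on $[0,1]$. Under $Q$, the number of flags in $n$ checks is uniform on $\{0,\dots,n\}$. If genuine evidence is never flagged, then $S(n)=3/[4(n+1)]$ and trust recovers. If it is flagged at any rate in $(0,1)$, the best test accepts of order $\sqrt n$ flag counts, so $S(n)\asymp n^{-1/2}$. With $f=2\exp(-a)$ and $k=\exp(-a)$, as in the numerical example of \citet{yinwen2026}, trust then does not recover.

\section{Permanent trust arbitrage}

We next add the entry stage of \citet{yinwen2026}. Markets $L$ and $H$ each have a unit mass of incumbents, with genuine shares $0<\pi_L<\pi_H<1$. A mass $M>0$ of mobile fraudulent sellers can each target one market at cost $c(a)+\xi$, where $0<c(a)\to0$. The friction $\xi$ has a continuous distribution $G$, strictly increasing on its support $[0,\bar\xi]$.

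The inflows $m_L$ and $m_H$ are public. Market $j$ then plays an equilibrium of the single-market game with prior $\pi_j/(1+m_j)$, which gives a fraudulent seller a payoff $V_j$ before targeting costs. Equilibrium entry satisfies
\begin{equation}
m_L+m_H=M\,G\bigl(\max_jV_j-c(a)\bigr),\qquad m_j>0\ \text{ only if }\ V_j=\max_iV_i. \label{eq:entry}
\end{equation}

\begin{proposition}[Permanent trust arbitrage]\label{prop:arbitrage}
\leavevmode
\begin{enumerate}
\item[(i)] If $b<\kappa^*$, total entry tends to zero, uniformly over equilibria. If $b>\kappa^*$ and $\pi_H$ is close enough to one, total entry is bounded away from zero in every equilibrium along a sequence of states $a\to\infty$.
\item[(ii)] Suppose that the detector is fixed, $S(n)\asymp n^{-\alpha}$ with $0<\alpha<1$, $f=o(k^\alpha)$, and $\pi_Lu>(1-\pi_L)d$. There are $\underline m>0$ and $\bar a$, both independent of $\pi_H$, such that in every equilibrium with $a\geq\bar a$, total entry is at least $\underline m$ and a mass of at least $\underline m$ of fraudulent sellers trades in $H$. If $1-\pi_H+M$ is small enough, all entrants target $H$.
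\end{enumerate}
\end{proposition}

The same index thus governs recovery and entry. In part (ii), fraud in an isolated market $H$ could not exceed $1-\pi_H$, which vanishes as its incumbents become honest. With mobility, the inflow into $H$ is at least $\underline m-(1-\pi_H)$ at every large capability level. A nearly honest market checks so little that a seller can pass its test and keep almost all of $b$, while market $L$ holds his payoff strictly lower. Entrants therefore choose $H$ as long as it remains nearly honest. The result concerns entry and the level of fraud; it does not assert that $H$ becomes less reliable than $L$.

\section{Conclusion}

When forgers can pre-test independent drafts with the receiver's check, vanishing checking costs restore trust if the price of an undetectable fake exceeds the seller's gain from trade, and they fail to do so if it is lower. The knife-edge $b=\kappa^*$ is left undecided. The bound on the receiver's loss in Proposition~\ref{prop:threshold}(ii) survives if the seller has further tools, such as editing a flagged draft, whereas the recovery results use the independence of drafts. For a fixed detector and cheap fabrication, whether the protection gap is temporary depends on how quickly repeated checks remove errors.

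\appendix
\section*{Appendix: Proofs}

We drop the subscript from $D_a$. Write $h_j$ for the first $j$ outcomes, and $P(h)$ and $Q(h)$ for the probabilities of a finite history $h$. A test's randomization is independent of the outcomes. Hence, if an event is determined at a stopping time and $Q(h)\leq sP(h)$ at every history where it occurs, the event satisfies the same inequality; the same holds with $\geq$. By \eqref{eq:D}, every bounded test satisfies
\begin{equation}
D(w)P(A)\leq f+k\E_Q\sigma+wQ(A). \label{eq:basic}
\end{equation}
To \emph{filter} with $(\sigma,A)$ is to apply it to successive drafts and present the first one accepted. This costs $(f+k\E_Q\sigma)/Q(A)$ in expectation. The \emph{$z$-truncation} of the receiver's test rejects whenever that test would spend more than $z$. By Markov's inequality, it accepts genuine evidence with probability at least $1-e-v/z$. Finally, $C$ denotes a fraudulent seller's expected spending, and $V=bq-C$ his payoff.

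\begin{lemma}[The seller's guarantee]\label{lem:attack}
If $\kappa_a(w)\leq\kappa<\infty$, the seller's best-response payoff against any test satisfies
\[
V\geq b-\kappa-\frac bw\bigl(\kappa e+2\sqrt{\kappa v}\bigr).
\]
\end{lemma}

\begin{proof}
Let $D=D(w)$, and let $(\sigma,A)$ attain \eqref{eq:D} within $\zeta$. Put $s_0=Q(A)/P(A)$. Applying \eqref{eq:basic} at $2w$ gives $s_0\geq D/\kappa-\zeta/w$, which is positive for small $\zeta$. Filtering with this test costs at most $(D+\zeta)/s_0$.

Let $q'$ be the probability that the filtered draft passes the $z$-truncation of the receiver's test. It passes her actual test with probability at least $q'$. Apply \eqref{eq:basic} to the test that runs $(\sigma,A)$ and, on acceptance, runs the truncation:
\begin{align*}
D\,P(A)(1-e-v/z)&\leq f+k\E_Q\sigma+Q(A)(z+wq')\\
&\leq(D+\zeta)P(A)+Q(A)\{z-w(1-q')\}.
\end{align*}
Thus $w(1-q')\leq z+\{D(e+v/z)+\zeta\}/s_0$. Letting $\zeta\downarrow0$ gives $V\geq b-\kappa-(b/w)(z+\kappa e+\kappa v/z)$. Now optimize over $z>0$.
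\end{proof}

The next lemma says that a short test is almost uncorrelated with a symmetric event on a long sample. It uses the projection of \citet{hoeffding1948}.

\begin{lemma}[Symmetric events]\label{lem:sym}
Let the outcomes be i.i.d., let $\Ev\subseteq X^{2N}$ be a permutation-invariant event on the first $2N$ outcomes, and let $(\nu,B)$ be a test on the same sequence with $\nu\leq N$. For every $\lambda>0$,
\[
\bigl|\Pr(B\cap\Ev)-\Pr(B)\Pr(\Ev)\bigr|\leq\lambda\Pr(B)+\frac{\E\nu}{\lambda N}.
\]
\end{lemma}

\begin{proof}
Let $Y_j=\Pr(\Ev\mid h_j)$. Fix $j\leq N$ and condition on $h_{j-1}$. The indicator of $\Ev$ is then a symmetric function of more than $N$ remaining i.i.d.\ outcomes. Its centered conditional expectations given each single remaining outcome are orthogonal and have equal variances, and one of them is $Y_j-Y_{j-1}$. By Bessel's inequality these variances sum to at most $1$. Hence $\E[(Y_j-Y_{j-1})^2\mid h_{j-1}]\leq1/N$. Since $Y$ is a martingale, $\E(Y_\nu-Y_0)^2\leq\E\nu/N$. The left side of the claim equals $|\E[\mathbf 1_B(Y_\nu-Y_0)]|$, and $|Y_\nu-Y_0|\leq\lambda+(Y_\nu-Y_0)^2/\lambda$.
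\end{proof}

Both $P$ and $Q$ are exchangeable, so the likelihood-ratio event
\[
\Ev(N,s)=\{h\in X^{2N}:Q(h)\leq sP(h)\}
\]
is permutation invariant.

\begin{lemma}[The receiver's guarantee]\label{lem:defense}
Fix $\varepsilon\in(0,1/10]$, $\beta\in(0,1]$ and $K>0$, and put
\[
r=\lceil\varepsilon^{-3}\beta^{-2}\rceil,\qquad\delta=\frac{\varepsilon}{4r},\qquad w_0=\frac{\varepsilon^2}{3}\min\{K,\varepsilon\beta^2\delta\},\qquad N=\lceil\delta/k\rceil.
\]
Suppose that $k\leq\delta$ and that $P(\Ev(N,D(w)/K))\geq\beta$ for some $w\leq w_0$. Then some test costs at most $\varepsilon$, rejects genuine evidence with probability at most $\varepsilon$, and holds every seller strategy to
\[
q\leq2\varepsilon+(1+10\varepsilon)\,C/K.
\]
\end{lemma}

\begin{proof}
Write $s=D(w)/K$, $\Ev=\Ev(N,s)$ and $p=P(\Ev)\geq\beta$. Call a draft \emph{convincing} if $P_\omega(\Ev)\geq(1-\varepsilon)p$, and denote this event by $\Gamma$. We use $Q$ also for the joint law of a draft's profile and outcomes.

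The receiver draws $r$ blocks of $2N$ checks and accepts if a fraction of at least $(1-\varepsilon/2)p$ of the blocks lies in $\Ev$. This costs $2rNk\leq4r\delta=\varepsilon$. By Chebyshev's inequality, she rejects genuine evidence with probability at most $1/(r\varepsilon^2\beta^2)\leq\varepsilon$. The same bound applies to accepting an unconvincing draft. It remains to bound the probability that the seller presents a convincing draft.

\emph{Step 1: stopping early.} Consider any test $(\sigma,A)$ that the seller applies to one draft, with $\E_Q\sigma<\infty$. Put $x=(f+k\E_Q\sigma)/K$. We claim that
\begin{equation}
Q(A\cap\Gamma)\leq\varepsilon Q(A)+(1+10\varepsilon)x. \label{eq:onedraft}
\end{equation}
Let $\eta=3w_0/(\varepsilon K)$. Since $kN\geq\delta$,
\begin{equation}
\eta\leq\varepsilon,\qquad\frac{\eta\,\E_Q\sigma}{\varepsilon\beta^2N}\leq\varepsilon x. \label{eq:eta}
\end{equation}
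Define the measure $\mu=Q(\,\cdot\cap\Gamma)+sP$. Let $\rho$ be the first $j\geq0$ with $\mu(h_j)\geq\eta Q(h_j)$, and put $\nu=\min\{\sigma,\rho,N\}$ and $B=\{\nu=\rho\}$. Before $\rho$ we have $\mu(h_j)<\eta Q(h_j)$. Therefore
\begin{equation}
\int\nu\,d\mu=\sum_{j\geq0}\mu(\nu>j)\leq\eta\,\E_Q\sigma. \label{eq:time}
\end{equation}
The event $B^c\cap(A\cup\{\sigma>N\})$ is determined at $\nu$, and $\nu<\rho$ on it. Hence
\begin{equation}
Q(A\cap\Gamma\cap B^c)\leq\eta\{Q(A)+Q(\sigma>N)\}\leq\varepsilon Q(A)+\varepsilon x. \label{eq:offB}
\end{equation}

\emph{Step 2: convincing drafts in $B$.} Apply Lemma~\ref{lem:sym} to $(\nu,B)$ with $\lambda=\varepsilon p$, under each convincing $P_\omega$ and under $P$:
\[
P_\omega(B\cap\Ev)\geq(1-2\varepsilon)pP_\omega(B)-\frac{\E_\omega\nu}{\varepsilon pN},\qquad
P(B\cap\Ev)\leq(1+\varepsilon)pP(B)+\frac{\E_P\nu}{\varepsilon pN}.
\]
Integrate the first inequality over $\Gamma$, use $Q(B\cap\Ev)\leq sP(B\cap\Ev)$, and divide by $p$. With $z=sP(B)$, \eqref{eq:time} and \eqref{eq:eta} give
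\begin{equation}
(1-2\varepsilon)Q(B\cap\Gamma)\leq(1+\varepsilon)z+\frac{\int\nu\,d\mu}{\varepsilon p^2N}\leq(1+\varepsilon)z+\varepsilon x. \label{eq:onB}
\end{equation}
In particular, $Q(B\cap\Gamma)\leq2z+x$. By the definition of $\rho$, $\eta Q(B)\leq\mu(B)\leq3z+x$. Applying \eqref{eq:basic} to $(\nu,B)$ now yields
\[
Kz=D(w)P(B)\leq Kx+w_0Q(B)\leq Kx+\frac{\varepsilon K}{3}(3z+x),
\]
so $z\leq(1+\varepsilon)x/(1-\varepsilon)$. Substitute this into \eqref{eq:onB} and add \eqref{eq:offB}. The resulting coefficient of $x$ is
\[
\frac{(1+\varepsilon)^2/(1-\varepsilon)+\varepsilon}{1-2\varepsilon}+\varepsilon.
\]
This expression is convex in $\varepsilon$, equals $1$ at $0$, and is below $2$ at $1/10$. It is therefore at most $1+10\varepsilon$, which proves \eqref{eq:onedraft}.

\emph{Step 3: many drafts.} Fix a seller strategy with $C<\infty$. Draw the profiles and outcome sequences of all potential drafts in advance. For draft $i$, condition on the seller's randomization and on the data of all other drafts. Whether draft $i$ is produced is then determined. If it is, the total number of checks it receives and the event that it is presented form a test of its own outcomes, whose law is still $Q$. Apply \eqref{eq:onedraft}, take expectations and sum over $i$. At most one draft is presented, and the expected costs sum to $C$. A convincing draft is therefore presented with probability at most $\varepsilon+(1+10\varepsilon)C/K$.
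\end{proof}

\begin{lemma}[From the index to the likelihood ratio]\label{lem:bridge}
Let $\gamma\in(0,1/2]$ and $K,\delta,w>0$ satisfy $\eta:=\sqrt{2w/K}\leq\min\{1,\gamma^3\delta/(192K)\}$. If $\kappa_a(w)>K/(1-\gamma)^2$ and $N\geq\delta/k$, then $P(\Ev(N,D(2w)/K))\geq\gamma/2$.
\end{lemma}

\begin{proof}
Write $D=D(2w)$, $s=D/K$, $s_1=(1-\gamma)s$ and $\Ev=\Ev(N,s)$. Take a bounded test with $P(A)>0$ and
\begin{equation}
f+k\E_Q\sigma+2wQ(A)\leq(D+\zeta)P(A). \label{eq:nearopt}
\end{equation}
Comparing with \eqref{eq:basic} at $w$ gives $Q(A)/P(A)\leq D(w)/\kappa_a(w)+\zeta/w$. We can thus choose $\zeta\leq\eta D$ so small that $Q(A)\leq(1-\gamma)s_1P(A)$.

Let $\rho_0$ be the first $j$ with $Q(h_j)\leq(s/\eta)P(h_j)$, and $\rho_1$ the first $j$ with $Q(h_j)\leq s_1P(h_j)$. Put $\nu=\min\{\sigma,\rho_1,N\}$ and $B=\{\nu=\rho_1\}$.

We first bound $\E_P\nu$. Let $I=\{\rho_0<\sigma\}$. Apply \eqref{eq:basic} at $2w$ to the test $(\min\{\sigma,\rho_0\},A\cup I)$ and subtract it from \eqref{eq:nearopt}:
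\[
k\E_Q(\sigma-\rho_0)^+\leq\zeta P(A)+2wQ(I\setminus A)-D\,P(I\setminus A).
\]
Here $2wQ(I)\leq(2ws/\eta)P(I)=\eta DP(I)\leq\eta DP(A)+DP(I\setminus A)$. The right side of the display is therefore at most $2\eta DP(A)$. Also $k\E_Q\sigma\leq2DP(A)$ by \eqref{eq:nearopt}. Before $\rho_0$ we have $P(h_j)<(\eta/s)Q(h_j)$, and before $\rho_1$ we have $P(h_j)<Q(h_j)/s_1$. Hence
\[
k\E_P\nu\leq\frac\eta s\,k\E_Q\sigma+\frac1{s_1}\,k\E_Q(\sigma-\rho_0)^+\leq6\eta KP(A),
\]
and so $\E_P\nu/N\leq\gamma^3P(A)/32$.

Next, $P(A\cap\{\rho_1>\sigma\})\leq Q(A)/s_1\leq(1-\gamma)P(A)$, so $P(\rho_1\leq\sigma)\geq\gamma P(A)$. It follows that $P(B)\geq\gamma P(A)-P(\nu=N)\geq\gamma P(A)/2>0$, and then $\E_P\nu/N\leq\gamma^2P(B)/16$.

Finally, $sP(B\setminus\Ev)\leq Q(B)\leq s_1P(B)$, so $P(B\cap\Ev)\geq\gamma P(B)$. Lemma~\ref{lem:sym} with $\lambda=\gamma/4$ gives $\gamma P(B)\leq P(B)P(\Ev)+\gamma P(B)/2$.
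\end{proof}

\paragraph{Proof of Proposition \ref{prop:threshold}}
Whenever Lemma~\ref{lem:defense} applies, the receiver can deviate to its test. Every equilibrium then satisfies
\begin{equation}
\Lambda\leq(u+1+2d)\varepsilon+(1+10\varepsilon)(1-\pi)d\,C/K. \label{eq:deviation}
\end{equation}
The seller can present nothing, so $C\leq bq$. Also $(1-\pi)dq\leq\Lambda<\infty$. If $(1+10\varepsilon)b<K$, it follows that
\begin{equation}
\Lambda\leq\frac{(u+1+2d)\varepsilon}{1-(1+10\varepsilon)b/K}. \label{eq:contraction}
\end{equation}

(i) Choose $K>b$ and $\gamma\in(0,1/2]$ with $K/(1-\gamma)^2<\kappa^*$, and set $\beta=\gamma/2$. Given a small $\varepsilon$, take $\delta$ and $w_0$ from Lemma~\ref{lem:defense}, and take $w\leq w_0/2$ small enough for Lemma~\ref{lem:bridge}. By monotonicity in $w$, $\liminf_a\kappa_a(w)\geq\kappa^*$. For all large $a$, Lemma~\ref{lem:bridge} thus supplies the hypothesis of Lemma~\ref{lem:defense} at $2w$, and \eqref{eq:contraction} holds for every $\pi$. Let $\varepsilon\downarrow0$.

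(ii) Choose $\kappa\in(\kappa^*,b)$. There are $w>0$ and a sequence of states $a\to\infty$ with $\kappa_a(w)\leq\kappa$. By \eqref{eq:loss}, $e\leq\Lambda/(\pi u)$, $v\leq\Lambda/\pi$ and $V\leq bq\leq b\Lambda/[(1-\pi)d]$. Lemma~\ref{lem:attack} gives
\[
b-\kappa\leq\frac{b\Lambda}{(1-\pi)d}+\frac bw\left(\frac{\kappa\Lambda}{\pi u}+2\sqrt{\frac{\kappa\Lambda}{\pi}}\right).
\]
This bounds $\Lambda$ below by some $\Lambda_0>0$, using only the seller's optimality. In equilibrium the receiver could accept all evidence unchecked. The probability that a fake is presented is therefore at least $\Lambda_0/d$, and Bayes' rule gives the second bound. \hfill$\square$

\begin{lemma}[The error curve and the inspector's cost]\label{lem:curve}
\leavevmode
\begin{enumerate}
\item[(a)] For every integer $n\leq w/k$, $D(w)\geq f+\frac k3\sum_{j=0}^{n-1}S(j)$.
\item[(b)] For $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$ there is $R=R(\alpha,\varepsilon)$ with the following property. If $w\geq k$, $U\geq1$, and
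\begin{equation}
S(2^j)\leq U2^{-\alpha j}\quad\text{whenever }1\leq2^j\leq w/k, \label{eq:envelope}
\end{equation}
then some test has $P(A)\geq1-\varepsilon$, $k\sigma\leq Rw$, $Q(A)\leq4U(k/w)^\alpha$, and $k\E_Q\sigma+wQ(A)\leq RUk^\alpha w^{1-\alpha}$.
\item[(c)] For $\alpha\in(0,1)$ and $\theta,\phi,w>0$ there is $w'\in(0,w/2]$ with the following property. If $k\leq w'$, $U\geq1$, \eqref{eq:envelope} holds, $f\leq\phi Uk^\alpha$ and $D(w)\geq f+\theta Uk^\alpha w^{1-\alpha}$, then $\kappa_a(w')\leq w+2\phi w^\alpha/\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Repeat a test $(\sigma,A)$ on one item $r=\lceil2/P(A)\rceil\leq3/P(A)$ times, and accept if any run accepts. The resulting test $(\sigma',A')$ has $P(A')\geq1-\exp(-2)\geq3/4$. Stopping it after $j$ checks and accepting if it is unfinished shows that $S(j)\leq Q(\sigma'>j)+Q(A')$. Summing gives $\sum_{j<n}S(j)\leq r\{\E_Q\sigma+nQ(A)\}$, which proves (a).

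(b) Let $2^J\leq w/k<2^{J+1}$. At stage $j=0,\dots,J$, run the test attaining $S(2^j)$ a total of $r_j=r(J-j+1)$ times on fresh checks. Reject at once if fewer than half of these runs accept, and accept if all stages are passed. By Hoeffding's inequality, genuine evidence is rejected with probability at most $\sum_{i\geq1}\exp(-ri/8)$. This is at most $\varepsilon$ for a large integer $r=r(\varepsilon)$. By Markov's inequality, an untested draft passes stage $j$ with probability at most $2S(2^j)$. Hence $Q(A)\leq2U2^{-\alpha J}\leq4U(k/w)^\alpha$, and stage $j$ is reached with probability at most $4U2^{-\alpha j}$. Thus $\sigma\leq4r2^J$ and
\[
\E_Q\sigma\leq4rU2^{(1-\alpha)J}\sum_{i\geq0}(i+1)2^{-(1-\alpha)i}.
\]
The series converges, which proves (b).

(c) Put $\Delta=\theta Uk^\alpha w^{1-\alpha}$. Part (b) at $w'$ gives $D(w')\leq f+2Uk^\alpha\{\varepsilon\phi+R(w')^{1-\alpha}\}$. Choose $\varepsilon$ and then $w'$ so that this is at most $f+\Delta/2$; these choices do not depend on $U$ or $k$. By concavity, the average slope of $D$ on $[w',2w']$ is at least that on $[w',w]$, which is at least $\Delta/(2w)$. So $\kappa_a(w')\leq(f+\Delta/2)\,2w/\Delta\leq w+2\phi w^\alpha/\theta$.
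\end{proof}

\paragraph{Proof of Proposition \ref{prop:fixed}}
(i) The form of $D_a$ follows from \eqref{eq:D}. As $a\to\infty$, the ratio $w/k(a)$ diverges and takes all large real values. Hence
\[
\liminf_{a\to\infty}\kappa_a(w)=w\liminf_{n\to\infty}\frac{\ell(n)}{\ell(2n)-\ell(n)}.
\]
So $\kappa^*=\infty$ if $\ell(2n)/\ell(n)\to1$, and $\kappa^*=0$ otherwise. Apply Proposition~\ref{prop:threshold}.

\emph{Recovery in (ii) and (iv).} If $A$ attains $S(2N)$, then $P(A\setminus\Ev(N,s))\leq S(2N)/s$. Thus, for $s>0$,
\begin{equation}
s\geq2S(2N)\quad\text{implies}\quad P(\Ev(N,s))\geq1/4. \label{eq:quarter}
\end{equation}
Take $K=3b$ and $\beta=1/4$ in Lemma~\ref{lem:defense}. By \eqref{eq:quarter} and \eqref{eq:contraction}, it suffices to show that $S(2N)=o(D(w_0))$ for each fixed $\varepsilon$. In (iv), $S(2N)=O(k^\alpha)=o(f)$ and $D(w_0)\geq f$. In (ii), suppose first that $\sum_jS(j)=\infty$. Then $S(2N)=O(k)$, and $D(w_0)/k\to\infty$ by Lemma~\ref{lem:curve}(a). If the sum is finite, monotonicity of $S$ gives $S(2N)=o(k)$, while $D(w_0)\geq kS(0)/3=k/4$ for large $a$.

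\emph{Failure in (iv).} Condition \eqref{eq:envelope} holds with a constant $U$. Lemma~\ref{lem:curve}(a) with $n=\lfloor w/k\rfloor$ gives a constant $\theta>0$ such that
\begin{equation}
D(w)\geq f+\theta Uk^\alpha w^{1-\alpha}\quad\text{whenever }k\leq w. \label{eq:lower}
\end{equation}
If $f/k^\alpha$ does not tend to infinity, then $f\leq\phi Uk^\alpha$ along a sequence of states, for some $\phi$. Lemma~\ref{lem:curve}(c) gives $\kappa^*\leq w+2\phi w^\alpha/\theta$ for every $w$. So $\kappa^*=0$, and Proposition~\ref{prop:threshold}(ii) applies.

(iii) Suppose that $S(n)$ is not $O(n^{-\alpha})$ for some $\alpha\in(0,1)$. Since $S$ is monotone, $U_J=2^{\alpha J}S(2^J)$ is unbounded. There are therefore infinitely many $J$ with $U_J=\max_{j\leq J}U_j\geq1$. Fix $w$, and for each large such $J$ choose a state with $k=w2^{-J}$. These states tend to infinity. At each of them, \eqref{eq:envelope} holds with $U=U_J$, and Lemma~\ref{lem:curve}(a) gives $D(w)\geq f+\frac13Uk^\alpha w^{1-\alpha}$. Since $f=O(k)$, eventually $f\leq Uk^\alpha$. Lemma~\ref{lem:curve}(c) gives $\kappa^*\leq w+6w^\alpha$. As $w$ is arbitrary, $\kappa^*=0$ and trust does not recover. \hfill$\square$

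\paragraph{Proof of Proposition \ref{prop:arbitrage}}
Let $y$ denote the fraudulent share of a market after entry. In market $j$ it satisfies $1-\pi_j\leq y_j\leq1-\pi_j+m_j$. The receiver could accept everything, so $\Lambda\leq yd$ and
\begin{equation}
ue+v\leq\frac{yd}{1-y}. \label{eq:lax}
\end{equation}

(i) If $b<\kappa^*$, the loss $\Lambda_j$ in each market vanishes uniformly in its prior. Then $V_j\leq b\Lambda_j/[(1-\pi_j)d]\to0$, and entry vanishes by \eqref{eq:entry}. If $b>\kappa^*$, take $\kappa$, $w$ and the states from the proof of Proposition~\ref{prop:threshold}(ii). By Lemma~\ref{lem:attack} and \eqref{eq:lax}, there is $y'>0$ such that $y\leq y'$ implies $V\geq(b-\kappa)/2$ at these states. Let $1-\pi_H\leq y'/2$. Then either $m_H\geq y'/2$, or $y_H\leq y'$ and total entry is at least $MG((b-\kappa)/4)$ for large $a$.

(ii) Fix $\bar y\in(1-\pi_L,1)$ with $(1-\bar y)u>\bar yd$, and $U\geq1$ with $S(n)\leq Un^{-\alpha}$ for all $n\geq1$. We first find $V_0,g,y^*>0$, independent of $\pi_H$, $M$ and $G$, such that for all large $a$ every single-market equilibrium satisfies
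\begin{align}
y\leq\bar y&\ \Longrightarrow\ V\geq V_0, \label{eq:F1}\\
y\geq1-\pi_L&\ \Longrightarrow\ V\leq b-2g, \label{eq:F2}\\
y\leq y^*&\ \Longrightarrow\ V\geq b-g. \label{eq:F3}
\end{align}

For \eqref{eq:F1}, inequality \eqref{eq:lax} gives $v\leq u$ and $1-e\geq2p$ for a constant $p>0$. The $(u/p)$-truncation of the receiver's test accepts genuine evidence with probability at least $p$. Take $(\sigma,A)$ from Lemma~\ref{lem:curve}(b) with $\varepsilon=1/2$ and $w\leq1$. Let $A'$ be the event that this test accepts and the truncation then also accepts. The combined test has $P(A')\geq p/2$ and costs at most $R+u/p$. Repeat it $r=\lceil4/p\rceil$ times, accepting if any run accepts. Genuine evidence is accepted with probability at least $3/4$, so $rQ(A')\geq S(\lceil r(R+u/p)/k\rceil)$. Thus $Q(A')\geq\theta'k^\alpha$ for large $a$, with $\theta'>0$ independent of $w$. Fix $w$ so that $RUw^{1-\alpha}\leq b\theta'/3$. For large $a$ we have $f\leq b\theta'k^\alpha/3$, and filtering with $(\sigma,A)$ pays at least
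\[
\frac{bQ(A')-f-k\E_Q\sigma}{Q(A)}\geq\frac{b\theta'w^\alpha}{12U}=:V_0.
\]

For \eqref{eq:F2}, use Lemma~\ref{lem:defense} with $\beta=1/4$ and with $\varepsilon$ so small that $(u+1+2d)\varepsilon\leq(1-\pi_L)d/2$. This fixes $\delta$. For small $K$ we have $w_0=\varepsilon^2K/3$, and for large $a$, \eqref{eq:lower} gives
\[
D(w_0)/K\geq\theta U(\varepsilon^2/3)^{1-\alpha}K^{-\alpha}k^\alpha,\qquad\text{while}\qquad S(2N)\leq U\delta^{-\alpha}k^\alpha.
\]
Fix $K$ so small that the first bound is at least twice the second. By \eqref{eq:quarter}, Lemma~\ref{lem:defense} applies. Since $ydq\leq\Lambda$, inequality \eqref{eq:deviation} gives $q\leq1/2+2C/K$. Either $C\leq K/8$ and $V\leq3b/4$, or $V\leq b-K/8$. So \eqref{eq:F2} holds with $g=\min\{b/8,K/16\}$.

For \eqref{eq:F3}, Lemma~\ref{lem:curve}(c) and \eqref{eq:lower} give a $w'$ with $\kappa_a(w')\leq g/2$ for all large $a$. Lemma~\ref{lem:attack} and \eqref{eq:lax} then supply $y^*$.

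Now take $a$ so large that also $c(a)\leq\min\{V_0/2,b/4\}$, and put $m_0=\bar y-(1-\pi_L)>0$. Either $m_L>m_0$, or $y_L\leq\bar y$ and total entry is at least $MG(V_0/2)$ by \eqref{eq:F1}. This bounds total entry below.

A fraudulent seller in $H$ trades with probability at least $V_H/b$. There are three cases.
\begin{itemize}
\item If $y_H\leq y^*$, then $V_H>V_L$ by \eqref{eq:F2} and \eqref{eq:F3}, and $V_H\geq b/2$. All entrants target $H$, and a mass of at least $MG(b/4)/2$ of them trades.
\item If $y^*<y_H\leq\bar y$, a fraudulent mass of at least $y^*V_0/b$ trades in $H$, by \eqref{eq:F1}.
\item If $y_H>\bar y$, then $m_H>m_0$. By \eqref{eq:entry}, $m_0<MG(V_H)$, so a fraudulent mass of at least $m_0G^{-1}(m_0/M)/b$ trades in $H$. This case can arise only if $m_0<M$.
\end{itemize}
None of these bounds depends on $\pi_H$; let $\underline m$ be the least of them and of the bounds on total entry. If $1-\pi_H+M\leq y^*$, the first case always applies. \hfill$\square$

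\paragraph{Existence of equilibrium}
Fix $a$, and allow each player at most $T$ costly actions. The single-market game is then finite and has an equilibrium. In the two-market game, let $V_j$ be the seller's best-response payoff against the test used in market $j$. The inflows satisfying \eqref{eq:entry} form a nonempty convex set with a closed graph, so Kakutani's theorem gives an equilibrium.

Describe strategies by the probabilities they assign to the player's own actions along finite histories. There are countably many such histories, so these probabilities and the inflows converge along a subsequence as $T\to\infty$. Equilibrium payoffs are nonnegative. The seller therefore takes at most $b/\min\{f,k\}$ costly actions in expectation, and the receiver at most $u/k$. Thus the length of play is tight, and trade probabilities converge. By Fatou's lemma applied to costs, each player's payoff in the limit profile is at least the upper limit of the equilibrium payoffs.

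The payoff from a bounded deviation of the receiver converges, because the length of the seller's play is tight. A bounded deviation of the seller has a fixed expected cost. By Fatou's lemma, its acceptance probability in the limit profile is at most the lower limit of its acceptance probabilities. Hence no bounded deviation pays more than the lower limit of the equilibrium payoffs. The same holds for all deviations, since a strategy with finite expected cost is approximated by quitting after many actions. The limit strategies are therefore best responses and the payoffs converge, so \eqref{eq:entry} also holds in the limit. \hfill$\square$

\begin{thebibliography}{99}
\small

\bibitem[Anderson(2002)]{anderson2002}
Anderson, R., 2002. Security in open versus closed systems: The dance of Boltzmann, Coase and Moore. Conference on Open Source Software Economics, Toulouse.

\bibitem[Chandrasekaran and Karp(2014)]{chandrasekaran2014}
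Chandrasekaran, K., Karp, R., 2014. Finding a most biased coin with fewest flips. Proceedings of the Conference on Learning Theory.

\bibitem[Di Tillio et~al.(2021)]{ditillio2021}
Di Tillio, A., Ottaviani, M., S{\o}rensen, P.N., 2021. Strategic sample selection. Econometrica 89, 911--953.

\bibitem[Felgenhauer and Schulte(2014)]{felgenhauer2014}
Felgenhauer, M., Schulte, E., 2014. Strategic private experimentation. American Economic Journal: Microeconomics 6, 74--105.

\bibitem[Han(2026)]{han2026}
Han, J., 2026. Partially correlated verifier cascades in LLM harnesses: Concave log-odds, polynomial reliability, and blind-spot ceilings. arXiv:2607.13918.

\bibitem[Hoeffding(1948)]{hoeffding1948}
Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19, 293--325.

\bibitem[Iyengar(2026)]{iyengar2026}
Iyengar, S., 2026. Sample, mix, or verify? Allocating test-time compute under imperfect verifiers. arXiv:2610.23255.

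\bibitem[Jamieson et~al.(2016)]{jamieson2016}
Jamieson, K., Haas, D., Recht, B., 2016. On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

\bibitem[Malloy et~al.(2012)]{malloy2012}
Malloy, M., Tang, G., Nowak, R., 2012. Quickest search for a rare distribution. Proceedings of the Conference on Information Sciences and Systems.

\bibitem[Perez-Richet and Skreta(2022)]{perez2022}
Perez-Richet, E., Skreta, V., 2022. Test design under falsification. Econometrica 90, 1109--1142.

\bibitem[Quercioli and Smith(2015)]{quercioli2015}
Quercioli, E., Smith, L., 2015. The economics of counterfeiting. Econometrica 83, 1211--1236.

\bibitem[Yasodharan and Loiseau(2019)]{yasodharan2019}
Yasodharan, S., Loiseau, P., 2019. Nonzero-sum adversarial hypothesis testing games. arXiv:1909.13031.

\bibitem[Yin and Wen(2026)]{yinwen2026}
Yin, X., Wen, F., 2026. When trust attracts fraud: AI and trust arbitrage. Economics Letters, doi:10.1016/j.econlet.2026.113234.

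\end{thebibliography}

\end{document}
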